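# A short proof of the uniqueness of linear factorizations into independent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutch and Theis proved that a random vector with finite covariance has essentially only one linear decomposition into a Gaussian part and independent, irreducible, non-Gaussian parts. We give a short, self-contained proof. It rests on one observation: two characteristic functions that agree to second order at the origin, and that both factorize over two orthogonal decompositions, are equal as soon as they agree on the intersections of the subspaces. This is seen by looking at a shortest vector at which they differ by a prescribed relative amount. The proof takes no logarithms, solves no differential equations, and yields the uniqueness of the Gaussian part without separate work. An appendix removes the covariance assumption.

*Keywords:* statistical independence, independent subspace analysis, separability, characteristic function

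*MSC:* 62E10, 62H25

## 1. Introduction

Suppose that an invertible matrix is applied to a random vector with independent coordinates, at most one of them Gaussian. If the new coordinates are independent too, then the matrix can only have reordered and rescaled the old ones [4]. This consequence of the Darmois–Skitovich theorem is the foundation of Independent Component Analysis (ICA).

Most random vectors have independent coordinates in no basis at all. Independent Subspace Analysis (ISA) therefore asks only for independent groups of coordinates [3]. Since such groups can always be merged, one requires them to be *irreducible*, and one collects the Gaussian groups into a single component [11]. Every random vector has a decomposition of this kind. Our subject is the following uniqueness theorem, announced in [7] and proved in [8].

**Theorem 1.1** (Gutch and Theis). *Let $\mathbf X$ be a centered random vector with finite, possibly singular, covariance. Let*

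$$\mathbf{AX}=(\mathbf S_0,\mathbf S_1,\dots,\mathbf S_M),\qquad \mathbf{BX}=(\mathbf T_0,\mathbf T_1,\dots,\mathbf T_L)$$

*be two ISAs of $\mathbf X$, with Gaussian components $\mathbf S_0$ and $\mathbf T_0$. Then $L=M$ and, after renumbering $\mathbf T_1,\dots,\mathbf T_M$, there are invertible matrices $\mathbf C_j$ such that $\mathbf T_j=\mathbf C_j\mathbf S_j$ for $j=0,\dots,M$.*

As in [8], centering is only a normalization.

We show that any two independent decompositions have a common refinement, apart from a Gaussian remainder, and Theorem 1.1 follows quickly. The refinement statement is a special case of a theorem of Courtade [5], which we do not use. Our contribution is a proof of it in a few lines, through Lemma 3.1. Only three textbook properties of characteristic functions are assumed.

Section 2 contains the definitions and these three properties, and Section 3 the whole proof. In Section 4 we compare the argument with earlier work. Appendix A, which is not needed for Theorem 1.1, treats random vectors without moments.

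## 2. The ISA model

All random vectors are real, and equalities between them hold almost surely. Gaussians may be degenerate, so constants count as Gaussian.

### 2.1. Irreducibility

**Definition 2.1.** A random vector is *reducible* if some invertible matrix maps it to a pair of independent random vectors, both of positive dimension. Otherwise it is *irreducible*.

**Definition 2.2.** An *ISA* of $\mathbf X$ is a representation $\mathbf{AX}=(\mathbf S_0,\dots,\mathbf S_M)$, with $\mathbf A$ invertible, in which

(i) $\mathbf S_0,\dots,\mathbf S_M$ are mutually independent,

(ii) $\mathbf S_0$ is Gaussian, possibly of dimension zero,

(iii) $\mathbf S_1,\dots,\mathbf S_M$ are irreducible and not Gaussian.

Up to the order of the components, this is the definition in [8].

### 2.2. Splittings

Throughout Sections 2 and 3 we make the following assumption.

**Assumption A1.** *The random vector $\mathbf X$ is centered and has finite covariance.*

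Let $\mathcal H$ be the vector space of all random variables $\mathbf a^\top\mathbf X$. It is a finite-dimensional Euclidean space with inner product $E\{YZ\}$ and norm $\|Y\|$. We write $P_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. We call $\mathcal U$ *Gaussian* if all its elements are Gaussian. Thus a random vector with coordinates in $\mathcal H$ is Gaussian exactly when their span is.

**Definition 2.3.** A *splitting* of a subspace $\mathcal U\subseteq\mathcal H$ is a finite family of mutually statistically independent subspaces whose sum is $\mathcal U$. Members equal to $\{0\}$ are allowed.

Independent centered variables are orthogonal, so every splitting is an orthogonal decomposition.

### 2.3. The characteristic function

**Definition 2.4.** A function $f:\mathcal H\to\mathbb C$ is *standard* if it is continuous, $|f|\le 1$, and

$$f(Y)=1-\tfrac12\|Y\|^2+o(\|Y\|^2)\qquad\text{as } Y\to0 .$$

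A function $f$ *factorizes* over an orthogonal decomposition $(\mathcal U_j)$ of $\mathcal H$ if $f(Y)=\prod_j f(P_{\mathcal U_j}Y)$ for all $Y\in\mathcal H$.

Put $\varphi(Y):=E\{\exp(iY)\}$ for $Y\in\mathcal H$. Written in an orthonormal basis $Z_1,\dots,Z_r$, this is the characteristic function of the random vector $(Z_1,\dots,Z_r)$, which has mean zero and identity covariance. The second-order expansion and the uniqueness theorem for characteristic functions give:

**(F1)** $\varphi$ is standard.

**(F2)** An orthogonal decomposition of $\mathcal H$ is a splitting if and only if $\varphi$ factorizes over it.

**(F3)** A subspace on which $\varphi(Y)=\exp(-\|Y\|^2/2)$ is Gaussian.

## 3. Uniqueness of ISA

### 3.1. Reduction to a common refinement

If $(\mathcal U_j)$ and $(\mathcal V_k)$ are orthogonal decompositions of $\mathcal H$, then the intersections $\mathcal U_j\cap\mathcal V_k$ are mutually orthogonal. They need not span $\mathcal H$. We set

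$$\mathcal W_{jk}:=\mathcal U_j\cap\mathcal V_k,\qquad \mathcal G:=\Big(\bigoplus_{j,k}\mathcal W_{jk}\Big)^{\perp}. \tag{1}$$

**Theorem 3.1** (common refinement). *If $(\mathcal U_j)$ and $(\mathcal V_k)$ are splittings of $\mathcal H$, then $\mathcal G$ is Gaussian, and $\mathcal G$ together with all the $\mathcal W_{jk}$ is a splitting of $\mathcal H$.*

We first deduce the main theorem from this.

*Proof of Theorem 1.1.* Let $\mathcal U_j$ and $\mathcal V_k$ be the spans of the coordinates of $\mathbf S_j$ and $\mathbf T_k$. These are two splittings of $\mathcal H$. Fix $j\ge1$.

The coordinates of $\mathbf S_j$ form a basis of $\mathcal U_j$. Otherwise an invertible matrix would make one coordinate zero, hence independent of the others, and $\mathbf S_j$ would be reducible or, in dimension one, Gaussian. Irreducibility of $\mathbf S_j$ therefore means that every splitting of $\mathcal U_j$ has exactly one non-zero member.

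An element of $\mathcal U_j$ that is orthogonal to $\mathcal W_{jk}$ for all $k$ lies in $\mathcal G$, because it is also orthogonal to every $\mathcal U_l$ with $l\neq j$. Hence

$$\mathcal U_j=(\mathcal U_j\cap\mathcal G)\oplus\bigoplus_k\mathcal W_{jk}.$$

By Theorem 3.1 this is a splitting whose first member is Gaussian. Since $\mathcal U_j$ is not Gaussian, $\mathcal U_j=\mathcal W_{jk}\subseteq\mathcal V_k$ for some $k$, and $k\ne0$. In the same way $\mathcal V_k\subseteq\mathcal U_l$ for some $l$. Orthogonality forces $l=j$, so $\mathcal U_j=\mathcal V_k$.

By symmetry, $\mathcal U_1,\dots,\mathcal U_M$ and $\mathcal V_1,\dots,\mathcal V_L$ are the same distinct subspaces. So $L=M$, and we may renumber to get $\mathcal U_j=\mathcal V_j$ for $j\geq1$. Taking orthogonal complements gives $\mathcal U_0=\mathcal V_0$.

For $j\ge1$, the coordinates of $\mathbf S_j$ and $\mathbf T_j$ are two bases of one space, which gives $\mathbf C_j$. Consequently $\mathbf S_0$ and $\mathbf T_0$ have equally many coordinates. Fix a basis $Z_1,\dots,Z_r$ of their common span. Each of the two vectors is mapped to $(Z_1,\dots,Z_r,0,\dots,0)$ by some invertible matrix, which gives $\mathbf C_0$. □

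### 3.2. Functions that factorize twice

**Lemma 3.1.** *Let $(\mathcal U_j)$ and $(\mathcal V_k)$ be orthogonal decompositions of $\mathcal H$. Let $f$ and $g$ be standard functions, each of which factorizes over both. If $f=g$ on every $\mathcal U_j\cap\mathcal V_k$, then $f=g$ on $\mathcal H$.*

*Proof.* Put $D:=|f-g|$, and suppose that $D$ is not identically zero. Then for some $\varepsilon>0$ the set

$$K:=\{Y\in\mathcal H\setminus\{0\}: D(Y)\ge\varepsilon\|Y\|^2\}$$

is non-empty. Since $D(Y)=o(\|Y\|^2)$, the set $K$ avoids a neighborhood of $0$, and by continuity it is closed. So it has an element $Y$ of least norm.

Write $Y_j:=P_{\mathcal U_j}Y$. Complex numbers of modulus at most one satisfy $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$, as one sees by exchanging one factor at a time. Therefore

$$\sum_j\varepsilon\|Y_j\|^2=\varepsilon\|Y\|^2\le D(Y)\le\sum_jD(Y_j).$$

Terms with $Y_j=0$ vanish in both sums, so some non-zero $Y_j$ belongs to $K$. By minimality $\|Y_j\|\ge\|Y\|$, which means that $Y\in\mathcal U_j$.

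The same reasoning puts $Y$ in some $\mathcal V_k$. But then $D(Y)=0$, contradicting $Y\in K$. □

### 3.3. Existence of the common refinement

*Proof of Theorem 3.1.* Write $P_{jk}$ for the orthogonal projection onto $\mathcal W_{jk}$, and define

$$g(Y):=\exp\big(-\tfrac12\|P_{\mathcal G}Y\|^2\big)\prod_{j,k}\varphi(P_{jk}Y). \tag{2}$$

Clearly $g=\varphi$ on each $\mathcal W_{jk}$. By (F1) and the identity $\|Y\|^2=\|P_{\mathcal G}Y\|^2+\sum_{j,k}\|P_{jk}Y\|^2$, the function $g$ is standard. The same identity gives

$$g(Y)=\exp\big(-\tfrac12\|Y\|^2\big)\prod_{j,k}h(P_{jk}Y),\qquad\text{where } h(Z):=\exp\big(\tfrac12\|Z\|^2\big)\varphi(Z).$$

Each factor here, as a function of $Y$, factorizes over $(\mathcal U_l)$. For the first factor this is Pythagoras' theorem. For the others it holds because $h(0)=1$, while $P_{jk}P_{\mathcal U_l}$ equals $P_{jk}$ for $l=j$ and $0$ otherwise. Thus $g$ factorizes over the first splitting, and likewise over the second.

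By (F1) and (F2), Lemma 3.1 applies and gives $\varphi=g$. Restricting (2) to $\mathcal G$ shows that $\varphi(Y)=\exp(-\|Y\|^2/2)$ there, so $\mathcal G$ is Gaussian by (F3). Equation (2) now reads

$$\varphi(Y)=\varphi(P_{\mathcal G}Y)\prod_{j,k}\varphi(P_{jk}Y),$$

and (F2) gives the asserted independence. □

This completes the proof of Theorem 1.1.

**Remark 3.1.** If $\operatorname{Cov}(\mathbf X)$ is invertible, the coordinates of $\mathbf{AX}$ are linearly independent. The relations $\mathbf T_j=\mathbf C_j\mathbf S_j$ then say that $\mathbf{BA}^{-1}$ is a block permutation times a block-diagonal matrix. For singular covariance, uniqueness must be stated for the components, as in Theorem 1.1. Indeed, adding a vanishing coordinate to another coordinate changes the matrix but none of the components.

## 4. Discussion and Conclusion

Decompositions into independent groups were proposed by Cardoso [3], and irreducibility was introduced by Theis [11]. The proof of Theorem 1.1 by Gutch and Theis [8], the only earlier complete one known to us, develops the Hessian method of [10]. It first removes the Gaussian part by quoting the uniqueness theorem of Theis and Kawanabe [12]. It then distinguishes two cases according to the ranks of blocks of the mixing matrix. In the harder case it derives differential equations for local logarithms of characteristic functions, integrates them in an adapted basis, and extends the local solution to the whole space. An induction on the components finishes the argument.

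Lemma 3.1 makes these steps unnecessary. We subtract characteristic functions and never divide by them, so their zeros play no role. All components are treated at once, and the uniqueness of the Gaussian part is a conclusion instead of an input.

The closest earlier result to Theorem 3.1 is Courtade's [5, Theorem 1]. Without moment assumptions, it describes the measures that are products along $(E,E^\perp)$ for every $E$ in a given family of subspaces. For the family consisting of all $\mathcal U_j$ and $\mathcal V_k$, his "independent subspaces" are the non-zero $\mathcal W_{jk}$, his "dependent subspace" is $\mathcal G$, and Theorem 3.1 results. The decomposition (1) goes back to Valdimarsson's heat-flow analysis of equality in the Brascamp–Lieb inequality [13]. Zhao [14, Section 4] recovers Courtade's product form within a more general theory. Quoting these results would leave the difficulty of Theorem 1.1 inside the citation, whereas Sections 3.2 and 3.3 prove the required case directly.

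The ingredients of Lemma 3.1 also have a history. Identifying a Gaussian by following a functional equation towards the origin is a classical idea, see Pólya [9]. The supremum of $|f-g|/\|Y\|^2$ is the Fourier metric of Gabetta, Toscani and Wennberg [6], and its good behavior under products is well known. The step we have not seen elsewhere is the choice of a shortest vector in $K$. It requires no strict contraction, and so it gives the independence of the intersections and the Gaussianity of the remainder in a single argument.

## Appendix A. Random vectors without moments

**Theorem A.1.** *Let $\mathbf X$ be any random vector, translated so that $0$ lies in the support of its law. Then the conclusion of Theorem 1.1 holds for any two ISAs of $\mathbf X$.*

We reduce this to the case of finite covariance. The plan, orthogonalization through sign symmetries followed by Gaussian damping, is that of Anderson, Goyal, Nandi and Rademacher [1] for heavy-tailed ICA. The compactness of the symmetry group is classical [2], and we include its proof. The second step could also be obtained from [5].

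*Proof.* Define $\mathcal H$, $\varphi$ and splittings as before. By the choice of origin, the only constant in $\mathcal H$ is $0$. Independent variables with sum zero are constant, so every splitting is a direct sum.

The deduction in Section 3.1 needs only an inner product on $\mathcal H$ for which splittings of $\mathcal H$ are orthogonal and Theorem 3.1 holds. We construct one.

*Step 1: orthogonality.* Let $\Gamma$ be the group of invertible linear maps $R$ of $\mathcal H$ with $|\varphi\circ R|=|\varphi|$. We claim that $\Gamma$ is bounded in any operator norm. Otherwise there are $R_m\in\Gamma$ with $\|R_m\|\to\infty$ and $R_m/\|R_m\|\to R\ne0$. Then for every $Y$,

$$|\varphi(RY)|=\lim_m\big|\varphi(R_mY/\|R_m\|)\big|=\lim_m\big|\varphi(Y/\|R_m\|)\big|=1 .$$

Applied to all multiples of $Y$, this shows that the characteristic function of $RY$ has modulus one everywhere. So $RY$ is constant, hence zero, contradicting $R\neq0$.

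Since $\Gamma$ is bounded and closed under inversion, limits of its elements are invertible, and by continuity they lie in $\Gamma$. Thus $\Gamma$ is compact. Averaging any inner product over its Haar measure gives a $\Gamma$-invariant inner product, which we fix.

Given a splitting $(\mathcal U_j)$ of $\mathcal H$, consider the map that is $-1$ on one member and $+1$ on the others. It lies in $\Gamma$, by independence and because $|\varphi(-Y)|=|\varphi(Y)|$. It is therefore an isometry, and its two eigenspaces are orthogonal. So every splitting of $\mathcal H$ is orthogonal.

*Step 2: damping.* For a subspace $\mathcal U$ with orthonormal basis $Z_1,\dots,Z_r$, the random variable

$$w_{\mathcal U}:=\exp(-Z_1^2-\dots-Z_r^2)$$

does not depend on the basis. Let $\mathbb P$ be the underlying probability measure, and let $\mathbb Q$ be the probability measure with $d\mathbb Q/d\mathbb P$ proportional to $w_{\mathcal H}$.

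For every orthogonal decomposition $(\mathcal U_j)$ we have $w_{\mathcal H}=\prod_jw_{\mathcal U_j}$. Reweighting a product measure by a product density gives a product measure. Applying this to $w_{\mathcal H}$ and to $1/w_{\mathcal H}$, we see that an orthogonal decomposition is a splitting under $\mathbb Q$ if and only if it is one under $\mathbb P$.

Now let $(\mathcal U_j)$ and $(\mathcal V_k)$ be splittings under $\mathbb P$, and hence under $\mathbb Q$. Under $\mathbb Q$ all elements of $\mathcal H$ have finite variance. The two measures have the same null sets, so the $\mathbb Q$-covariance is a second inner product on $\mathcal H$. Both splittings are orthogonal for both inner products, so for either of them

$$\mathcal W_{jk}^\perp=\sum_{l\ne j}\mathcal U_l+\sum_{m\ne k}\mathcal V_m .$$

Hence (1) defines the same space $\mathcal G$ for both.

Centering affects neither independence nor Gaussianity, so Theorem 3.1 applies under $\mathbb Q$. Thus $\mathcal G$ and the $\mathcal W_{jk}$ form a splitting under $\mathbb Q$, and therefore under $\mathbb P$.

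Finally, suppose $\mathcal G\ne\{0\}$, and take a basis of $\mathcal G$ that is orthonormal for the invariant inner product. Under $\mathbb Q$ it has a non-degenerate Gaussian density $q(\mathbf z)$. By the independence just shown, its density under $\mathbb P$ is proportional to $q(\mathbf z)\exp(|\mathbf z|^2)$. This is the exponential of a polynomial of degree at most two, and it is integrable, so it is a Gaussian density. Hence $\mathcal G$ is Gaussian under $\mathbb P$ too. □
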